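\documentclass[12pt,oneside]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bp}{\boxplus}
\newcommand{\ls}{\triangleleft}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\numberwithin{equation}{section}

\begin{document}

\title{A Complete System of Axioms for an Idempotent and Non-Associative Convex Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The operation $x\bp y=\lim_{p\to\infty}(x^{2p+1}+y^{2p+1})^{1/(2p+1)}$ was used in \cite{b13} to define $\B^\sharp$-convexity, an extension of Max-Times convexity to $\Real^n$. This paper determines the laws which replace associativity for this operation. Ten explicit identities in at most four variables are shown to imply all the identities of $(\Real,\bp,0)$, and three variables are not enough. Finitely many additional schemes give the same result in the presence of positive scalars, and hence for the combinations $x\bp ty$. Two conditional rules then characterize the structures which are isomorphic to a cone, or to a $\B^\sharp$-convex set, in a power of an ordered field containing $\Real$. This is an analogue of Stone's characterization of ordinary convex sets. In general the field cannot be taken to be $\Real$, and no finite basis of identities exists if the product is included as a binary operation.
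\end{abstract}

{\bf AMS:} 52A01, 08B05, 08C15, 15A80\\

\section{Introduction}

Briec and Horvath \cite{bh} obtained $\B$-convexity as a limit of linear convexities. On $\Real^n_+$ it is the convexity of the Max-Times semiring. To handle arbitrary signs, Briec \cite{b13} used the operation $\bp$, which returns the argument of larger absolute value, and returns $0$ on two opposite numbers. He called a set $\B^\sharp$-convex if it contains $x\bp ty$ whenever it contains $x$ and $y$ and $t\in[0,1]$. Determinants and limit polytopes have since been expressed by means of $\bp$ \cite{b20,b25}. The same operation had been studied by Grabisch \cite{gr} under the name of symmetric maximum, and Couceiro and Grabisch \cite{cg} analyzed the systematic ways of bracketing it.

Since $\bp$ is not associative, it is not clear what kind of algebraic structure underlies this theory. The weak associativity of \cite[Proposition 2.1.2]{b13} applies to three numbers of which no two are opposite, and it fails for vectors of $\Real^2$. Abstract idempotent symmetric spaces were defined in \cite{b24}, but their axioms contain no substitute for associativity. For ordinary convexity the corresponding problem has a classical solution. Stone \cite{st} characterized convex subsets of vector spaces by finitely many axiom schemes, and Neumann \cite{ne} described the variety which they generate. To our knowledge no such result was available for $\bp$. The other signed tropical convexities \cite{lv,lsk} use a multivalued addition or halfspaces, and do not address this question.

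We give a solution in two parts. First, an explicit list of identities in at most four variables implies all the identities satisfied by $\bp$, $0$ and the multiplications by positive scalars (Theorem \ref{complete}). Without scalars the list has ten members. With scalars it consists of finitely many schemes. Second, a model of these identities embeds in a power of an ordered field containing $\Real$ if and only if it obeys two conditional rules (Theorem \ref{embed}). The rules are automatic when every element has an opposite, but not in general. Both theorems carry over to $\B^\sharp$-convex sets (Theorem \ref{convex}).

Three known ideas enter the proofs. The derived operation $x\bp(x\bp y)$ is the left sum of Loho and Skomra \cite{lsk}, which extends the composition of sign vectors in oriented matroids. Ideals which are maximal among those omitting an element are used as in Birkhoff's subdirect representation theorem \cite{bs} and in the theory of lattice-ordered groups. Convex sets are reduced to cones by the usual homogenization.

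Section 2 states the axioms and draws their first consequences. Section 3 proves that the identities are complete. Section 4 establishes a Hahn-Banach type property and the representation theorem. Section 5 treats convex sets and shows in which respects the results are optimal.

\section{Axioms and Algebraic Structure}

Throughout, $\Gamma$ is a subgroup of the multiplicative group $\Real_{++}$, and $\Gamma_1=\Gamma\,\cap\,]0,1]$. Scalars are taken in $\Gamma$. The case $\Gamma=\{1\}$ is that of the magma $(\Real,\bp,0)$, and the case $\Gamma=\Real_{++}$ is the one needed for convexity.

\subsection{Symmetrical Lines}

A {\bf scale} is a totally ordered set $E$ on which $\Gamma$ acts by increasing bijections, with $\lambda u<u$ for all $u\in E$ and $\lambda<1$. The associated {\bf line} is the ordered set $\mathbb L(E)=(-E)\cup\{0\}\cup E$, with the evident absolute value and action of $\Gamma$, and with the operation
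\[
x\bp y=\begin{cases}x&\text{if }|x|>|y|\text{ or }x=y,\\ 0&\text{if }x=-y,\\ y&\text{if }|x|<|y|.\end{cases}
\]
Every ordered field $\F\supset\Real$ is a line. On a power $\F^S$ the operations act coordinatewise.

A {\bf term} is an expression formed from variables $\xi_1,\xi_2,\dots$ and the constant $0$ by means of $\bp$ and of multiplications by scalars. After distributing the scalars, it becomes a bracketed sum of {\bf leaves}, each of the form $\mu\xi_i$ or $0$. The $n$-ary sums of \cite{b13} are terms, by induction from \cite[Proposition 2.3.3]{b13}.

\begin{lem}\label{transfer}
If a finite system of conditions $s=t$ and $s\neq t$ between terms has a solution in a line, then it has a solution in $\Real$.
\end{lem}
\pf Let $r$ be a solution in $\mathbb L(E)$. The value of a term is $0$ or the value of one of its leaves. Which case occurs, and whether two leaves agree, depends only on the signs of the $r_i$ and on finitely many comparisons between elements $\mu|r_i|$ and $\mu'|r_j|$. It suffices to replace the nonzero $|r_i|$ by positive reals $\rho_i$ satisfying the same comparisons. In logarithmic coordinates this is a finite system of weak and strict difference inequalities. Such a system is solvable unless a cycle of inequalities yields $\kappa\rho_i\le\rho_i$ with $\kappa>1$, or $\rho_i<\rho_i$. The same cycle would yield the same inequality in $E$, which is impossible. \eop

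\subsection{The Axioms}

In any magma we use the abbreviations
\[
x\ls y=x\bp(x\bp y),\qquad\qquad x\preceq y\iff y\ls x=y .
\]
Thus a relation $s\preceq t$ between terms is an identity. In a line, $x\ls y$ equals $x$ if $|x|\ge|y|$ and equals $y$ otherwise, and $x\preceq y$ means $|x|\le|y|$.

\begin{defn}\label{axioms}
A {\bf $\B$-magma} is a set with a binary operation $\bp$ and a constant $0$ satisfying the following identities, where $U$ stands for $u\ls(x\bp y)$:
\begin{align}
&x\bp y=y\bp x,\qquad x\bp x=x,\qquad x\bp0=x,\tag{A1}\\
&(x\ls y)\ls z=x\ls(y\ls z),\tag{A2}\\
&(x\bp y)\ls x=x\ls y,\tag{A3}\\
&z\ls(x\bp y)=z\ls\big((z\ls x)\bp y\big),\tag{A4}\\
&(x\bp y)\ls(x\bp z)\ls y=(x\bp y)\ls(x\bp z)\ls z,\tag{A5}\\
&(U\ls x)\bp(v\ls y)\preceq U\bp v,\tag{A6}\\
&(x\bp u)\bp(y\bp v)\preceq(u\bp v)\ls\big[((x\bp y)\bp u)\bp v\big]\notag\\
&\hspace{5.6cm}{}\ls\big[((x\bp y)\bp v)\bp u\big],\tag{A7}\\
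&e\preceq\big[(x\ls e)\bp(y\bp z)\big]\ls\big[(y\ls e)\bp(z\bp x)\big]\notag\\
&\hspace{5.6cm}{}\ls\big[(z\ls e)\bp(x\bp y)\big].\tag{A8}
\end{align}
A {\bf $\B$-cone} is a $\B$-magma on which $\Gamma$ acts by automorphisms, in such a way that for all $\lambda<1$
\begin{equation}
x\bp\lambda x=x,\qquad (x\bp y)\ls(y\bp\lambda x)=(x\bp y)\ls y.\tag{S}
\end{equation}
\end{defn}

Axiom (A8) is a parity law. It implies that the three bracketings of a sum of three nonzero numbers cannot all vanish. A {\bf morphism} is a map preserving $\bp$ and $0$. It is {\bf linear} if it also commutes with the scalars.

\begin{defn}
A $\B$-cone is {\bf regular} if it obeys the following rules for all $\mu\in\Gamma$ and all $\lambda<1$.

\smallskip\noindent{\rm(R1)} If $a\preceq z\ls\mu(x\bp y)$, then
\[
a\preceq z\ls\big((x\bp y)\bp u\big)\iff a\preceq z\ls\big((x\ls y)\bp u\big).
\]
{\rm(R2)} If $a\preceq z\ls\lambda a$, then $a\preceq z$.
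\end{defn}

Rule (R1) is a form of weak associativity which passes to products. It says that $\bp$ agrees with the associative operation $\ls$ wherever no cancellation occurs.

\begin{prop}\label{sound}
Every line is a regular $\B$-cone. Hence so is every subcone of a product of lines.
\end{prop}
\pf We use repeatedly that either $x=-y$, or $x\bp y=x\ls y$ and $|x\bp y|=\max\{|x|,|y|\}$. Together with the description of $\ls$, this gives (A1)--(A3) and (S). In (A4) we may assume $|x|\le|z|$, and then both sides equal $z\ls y$. In (A5) put $q=(x\bp y)\ls(x\bp z)$. If $|y|$ or $|z|$ exceeds $|q|$, then $y=-x=z$. Otherwise both sides equal $q$.

In (A6) let $m=\max\{|U|,|v|\}\ge|x\bp y|$. If $|x|$ or $|y|$ exceeds $m$, then $x=-y$ and the left side is $0$. Otherwise, either $U=-v$ and the left side is $0$, or the right side has absolute value $m$.

In (A7) let $m=\max\{|u|,|v|\}$. If $|x|$ or $|y|$ exceeds $m$, then either $x=-y$ and the left side is $0$, or the right side has absolute value $\max\{|x|,|y|\}$. Suppose $|x|,|y|\le m$. If $u\ne-v$ or $|x\bp y|=m$, the right side has absolute value $m$. In the remaining case the left side is $0$.

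If (A8) fails, each bracket is smaller than $e$ in absolute value. Then $y\bp z=-(x\ls e)\neq0$, and likewise $z\bp x\neq0$ and $x\bp y\ne0$. We may assume $|x|\ge|y|,|z|$. Then $|e|\le|x|$ and $y\bp z=-x$. So $y$ or $z$ equals $-x$, a contradiction.

The rules are trivial when $|a|\le|z|$. When $|a|>|z|$, the premise of (R1) gives $x\bp y\ne0$, so that $x\bp y=x\ls y$, and the premise of (R2) is false. \eop

\subsection{Ideals and Quotients}

In the rest of this section $A$ is a $\B$-magma.

\begin{lem}\label{order}
$(a)$ The relation $\preceq$ is a preorder for which $x\ls y$ is a least upper bound of $x$ and $y$. One has $0\preceq x$, and $x\preceq0$ only if $x=0$. Moreover $x\bp y\preceq x\ls y$.

\noindent $(b)$ $x=y$ if and only if $x\preceq y$, $y\preceq x$ and $x\preceq x\bp y$.

\noindent $(c)$ For each $w$ there is at most one element $-w$ with $w\bp(-w)=0$. If it exists, then $-w\preceq w\preceq-w$.
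\end{lem}
\pf $(a)$ By (A1), $\ls$ is idempotent with neutral element $0$. By (A2) and (A3), $x\ls y\ls x=(x\bp y)\ls x\ls x=x\ls y$. The assertions on the preorder follow from these facts and (A2). For $z=x\ls y$, two applications of (A4) give $z\ls(x\bp y)=z\ls(z\bp z)=z$.

$(b)$ The three relations give $x=x\ls y=(x\bp y)\ls x=x\bp y$. Since $y\preceq x\bp y$, we get $y=x\bp y$ in the same way. The converse is clear.

$(c)$ Uniqueness follows from (A5), and $w\ls(-w)=w\bp0=w$. \eop

An {\bf ideal} is a nonempty subset which is closed under $\ls$ and downward closed for $\preceq$. It is then closed under $\bp$.

\begin{lem}\label{quot}
Let $I$ be an ideal.

\noindent$(a)$ The relation ``$z\ls x=z\ls y$ for some $z\in I$'' is a congruence, and the class of $0$ is $I$. In the quotient $A/I$, the class of $x$ is below that of $y$ if and only if $x\preceq z\ls y$ for some $z\in I$.

\noindent$(b)$ If $a\notin I$, there is an ideal $P\supset I$ such that
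\begin{equation}\label{max}
x\notin P\iff a\preceq z\ls x\ \text{ for some }z\in P.
\end{equation}
In $A/P$ the class of $a$ is nonzero and lies below every nonzero element.
\end{lem}
\pf $(a)$ If $z\preceq z'$ then $z'=z'\ls z$, so $z$ may be replaced by any larger element of $I$. Hence the relation is transitive. It is compatible with $\bp$ by (A4) and (A1). The other assertions restate the definitions.

$(b)$ By Zorn's lemma, take $P$ maximal among the ideals containing $I$ and omitting $a$. The ideal generated by $P$ and $x$ consists of the elements lying below some $z\ls x$ with $z\in P$. This gives \eqref{max}. \eop

\subsection{Symmetrical Elements and Faces}

Let $L$ be the set of nonzero elements of $A$ which have an opposite. For $w\in L$, let $M_w=\{x:x\preceq w\}$. Let $X_w$ be the set of morphisms $g:M_w\to(\{-1,0,1\},\bp)$ with $g(w)=1$, and put
\[
N_w=\{x\in M_w: g(x)=0\text{ for all }g\in X_w\}.
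\]
Both $M_w$ and $N_w$ are ideals. They do not change when $w$ is replaced by $-w$, and $X_{-w}=-X_w$.

\begin{lem}\label{signs}
Let $w\in L$ and $x\in M_w$.

\noindent$(a)$ If $w\not\preceq x$, then $g(x)=0$ for some $g\in X_w$. In particular $X_w\ne\emptyset$.

\noindent$(b)$ $x\bp w=w$ if and only if $g(x)\neq-1$ for all $g\in X_w$. Consequently
\begin{equation}\label{N}
N_w=\{y\in A:\ y\bp w=w,\ \ y\bp(-w)=-w\}.
\end{equation}
$(c)$ If $g(x)=1$ for all $g\in X_w$, then $x=w$.
\end{lem}
\pf $(a)$ Apply Lemma \ref{quot}.b in $M_w$ to $a=w$ and $I=\{y:y\preceq x\}$. In the quotient, $x$ becomes $0$ and $w$ lies below all nonzero elements. Let $y\neq0$ be an element of the quotient. If $y\bp w\ne0$, then $y=w$ by Lemma \ref{order}.b. Otherwise $y=-w$. Since $w\bp w=w\neq0$, the quotient is $\{-w,0,w\}\cong\{-1,0,1\}$.

$(b)$ Necessity is clear. Conversely, if no $g$ takes the value $-1$ at $x$, then no $g$ vanishes at $x\bp w$. By $(a)$, $w\preceq x\bp w$. So $x\bp w=(x\bp w)\ls w=w\ls x=w$. For \eqref{N}, note that $y\bp w=w$ implies $y\in M_w$.

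$(c)$ By $(a)$ and $(b)$, $w\preceq x$ and $x\bp w=w$. Hence $x=x\ls w=w$. \eop

An ideal $J$ is a {\bf face} if $0\neq x\bp y\in J$ implies $x,y\in J$. Both main proofs pass through a quotient with the following property:
\begin{equation}
w\in L,\quad x,y\in M_w,\quad x\bp y\in N_w\quad\Longrightarrow\quad x\in N_w\cup\{w,-w\}.\tag{T}
\end{equation}

\begin{lem}\label{faces}
Suppose that $A$ satisfies {\rm(T)}. Then $M_w$ and $N_w$ are faces for all $w\in L$. Moreover, for $v,w\in L$, one has $v=\pm w$, or $v\in N_w$, or $w\in N_v$.
\end{lem}
\pf Let $x\bp y\in M_w$ and put $W=w\ls x\neq0$. By (A6) with $u=w$ and $v=-w$, the element $W$ has the opposite $-W=(-w)\ls y$. Apply (T) in $M_W$ to the pair $w,-w$. If $w=\pm W$, then $x,y\in M_w$. Otherwise $w\in N_W$, so every $g\in X_W$ satisfies $g(x)=g(W)=1$ and $g(y)=g(-W)=-1$. Then $x=W$ and $y=-W$ by Lemma \ref{signs}.c. We have shown that
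\[
\text{either }\ x,y\in M_w,\qquad\text{or }\ x\in L,\ y=-x\text{ and }w\in N_x .
\]
Thus $M_w$ is a face. Taking $(x,y)=(v,-v)$ and using (T) once more gives the last assertion.

Finally let $0\ne x\bp y\in N_w$, so that $x,y\in M_w$. If $x=\pm w$, then $y=-x$ by Lemma \ref{signs}.c, which is excluded. So $x\in N_w$ by (T), and likewise $y\in N_w$. \eop

\section{Completeness of the Identities}

A $\B$-cone need not embed in a product of lines (Example \ref{nonreg}). We shall therefore carry the failure of an identity to a line along a compatible relation instead of a map.

\subsection{Two Preliminary Results}

\begin{lem}\label{parity}
If a $\B$-magma has a nonzero element $e$ lying below all nonzero elements, then it satisfies {\rm(T)}.
\end{lem}
\pf Let $w\in L$. By \eqref{N} and (A7) with $u=w$ and $v=-w$,
\begin{equation}\label{medial}
c\bp d\in N_w\quad\Longrightarrow\quad(c\bp w)\bp(d\bp(-w))=0 .
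\end{equation}
Let $x,y\in M_w$ with $x\bp y\in N_w$. Then $g(y)=-g(x)$ for all $g\in X_w$. Put $R=\{g\in X_w:g(x)=-1\}$. We define four elements and list the values which the maps $g$ take on them:
\[
\begin{array}{l|rr}
&g\in R&g\notin R\\ \hline
x_1=(x\bp w)\bp(-w)&-1&0\\
x_2=y\bp(-w)&0&-1\\
p=x_1\bp w&0&1\\
q=x_2\bp w&1&0
\end{array}
\]
Thus $x_1\bp q$ and $x_2\bp p$ belong to $N_w$, and $p\bp q=w$ by Lemma \ref{signs}.c. With \eqref{medial} we obtain
\[
p\bp(q\bp(-w))=q\bp(p\bp(-w))=(-w)\bp(p\bp q)=0 .
\]
If $p$ and $q$ were both nonzero, then $e\preceq p,q,-w$, and (A8) would give $e=0$. Hence $R=X_w$ or $R=\emptyset$. In other words, either $x=-w$ or no $g$ takes the value $-1$ at $x$. Exchanging $w$ and $-w$, either $x=w$ or no $g$ takes the value $1$ at $x$. This is (T). \eop

\begin{lem}\label{scale}
Let $D$ be a totally ordered set with least element $0$. Suppose that the monoid $\Gamma_1$ acts on $D$ by nondecreasing maps $u\mapsto\nu*u$ fixing $0$, and that

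\noindent$(i)$ $\nu*u<u$ whenever $\nu<1$ and $u\ne0$;

\noindent$(ii)$ $\nu*u<\nu*v$ whenever $u<v$ and $\nu*v\ne0$.

\noindent Then $D\setminus\{0\}$ is an ordered subset of a scale $E$ in which, for $\nu\in\Gamma_1$ and $u\in D\setminus\{0\}$, one has $\nu u=\nu*u$ if $\nu*u\ne0$, and $\nu u$ is smaller than all elements of $D\setminus\{0\}$ if $\nu*u=0$.
\end{lem}
\pf Compare two pairs $(\lambda,u)$ and $(\mu,v)$ of $\Gamma\times(D\setminus\{0\})$ by comparing their images $(\lambda/m)*u$ and $(\mu/m)*v$ in $D$, where $m=\max\{\lambda,\mu\}$. By $(ii)$, a larger $m$ gives the same answer unless both images become $0$.

For three pairs, take for $m$ the largest of the three scalars, so that some image is nonzero. If at most one image is $0$, the pairs compare as their images do. If two images are $0$, the third pair is strictly above the other two. In both cases transitivity holds, so we have defined a total preorder. It is invariant under the action of $\Gamma$ on the first factor. The associated ordered set $E$ is a scale by $(i)$, and $u\mapsto(1,u)$ is the required inclusion. \eop

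\subsection{The Completeness Theorem}

\begin{thm}\label{complete}
Every identity between terms which holds in $\Real$ holds in every $\B$-cone. In particular, the ten identities {\rm(A1)--(A8)} form a basis of the identities of $(\Real,\bp,0)$.
\end{thm}

By Birkhoff's theorems \cite{bs}, this means that every identity of $\Real$ can be derived equationally from Definition \ref{axioms}, and that the $\B$-cones are exactly the linear images of subcones of powers of $\Real$.

\medskip
\pf By Lemma \ref{order}.b it suffices to treat identities of the form $s\preceq t$. Suppose that $s\preceq t$ holds in $\Real$, and that $s$ and $t$ take values $a\not\preceq b$ at some point of a $\B$-cone $K$. Multiplying both terms by a common scalar, we may assume that every leaf $\mu\xi_i$ has $\mu\in\Gamma_1$.

\step{Step 1: a quotient.} Apply Lemma \ref{quot}.b to $a$ and $I=\{x:x\preceq b\}$, and put $A=K/P$. For $\nu\in\Gamma_1$ we have $\nu z\preceq z$ by (S), so $\nu P\subset P$. Hence $\Gamma_1$ acts on $A$ by endomorphisms, and (S) holds in $A$. Let $x_i\in A$ be the value of $\xi_i$. The value of $t$ in $A$ is $0$. The value $e$ of $s$ is nonzero and lies below all nonzero elements. By Lemma \ref{parity}, Lemma \ref{faces} applies to $A$.

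Call {\bf level} a pair $u=\{w,-w\}$ with $w\in L\subset A$, and write $M_u$, $N_u$ for $M_w$, $N_w$. By Lemma \ref{faces} the levels are totally ordered by inclusion of the $M_u$, and
\begin{equation}\label{levels}
u<v\quad\Longrightarrow\quad M_u\subset N_v .
\end{equation}
For $\nu\in\Gamma_1$, let $\nu*u$ be the level of $\nu w$, or $0$ if $\nu w=0$. Let $D$ consist of $0$, the levels, and a new element $\epsilon$ placed above $0$ and below all levels, with $\nu*\epsilon=0$ for $\nu<1$.

If $\nu<1$, then (S) gives $\nu w\bp w=w$ and $\nu w\bp(-w)=-w$, so $\nu w\in N_w$. Also \eqref{N} gives $\nu N_w\subset N_{\nu w}$ when $\nu w\ne0$. Thus $D$ satisfies the hypotheses of Lemma \ref{scale}. Let $E$ be the resulting scale.

\step{Step 2: coherent signs.} For a level $u=\{w,-w\}$, the set $Y_u=X_w\cup X_{-w}$ is a nonempty closed subset of the compact space $\{-1,0,1\}^{M_u}$. If $\nu*u\ne0$, composition with $x\mapsto\nu x$ is a continuous map $Y_{\nu u}\to Y_u$. The levels lying in one orbit of $\Gamma$ in $E$ thus index a totally ordered inverse system of nonempty compact Hausdorff spaces. Its limit is nonempty. So we can choose $\gamma_u\in Y_u$, for all levels $u$, with
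\begin{equation}\label{coherent}
\gamma_{\nu u}(\nu x)=\gamma_u(x)\qquad(x\in M_u,\ \nu\in\Gamma_1,\ \nu*u\ne0).
\end{equation}
Note that $e\in M_u$ for all $u$. If $e\notin N_u$ for some $u$, then $u$ is the least level by \eqref{levels}. In that case $\gamma_u$ can be prescribed freely, and we take $\gamma_u(e)\neq0$.

\step{Step 3: a compatible relation.} Let $G$ be the set of pairs $(x,r)\in A\times\mathbb L(E)$ such that

\smallskip\noindent(G1) if $x=0$, then $|r|<\epsilon$;

\noindent(G2) for each level $u$ with $x\in M_u$, one has $r=\gamma_u(x)u$ if $\gamma_u(x)\ne0$, and $|r|<u$ if $\gamma_u(x)=0$.

\smallskip\noindent We claim that $G$ is closed under $\bp$. Let $(x,r),(y,r')\in G$. If $x=y=0$, then $|r\bp r'|<\epsilon$. If $x\in L$ and $y=-x$, then (G2) at the level of $x$ gives $r\bp r'=0$. In both cases $(0,r\bp r')\in G$. In the remaining case $x\bp y\ne0$. If $x\bp y\in M_u$, then $x,y\in M_u$ because $M_u$ is a face, and (G2) for the sum follows from $\gamma_u(x\bp y)=\gamma_u(x)\bp\gamma_u(y)$.

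\step{Step 4: values for the variables.} For each $x=x_i$ we choose $r=r_i\in\mathbb L(E)$ such that $(\mu x,\mu r)\in G$ for every leaf $\mu\xi_i$ of $s$ or $t$. A {\bf witness} for $x$ is a pair $(\nu,u)$, where $\nu\in\Gamma_1$ and $u$ is a level, such that $\nu x\in M_u$ and $\gamma_u(\nu x)\ne0$.

Suppose first that $x$ has a witness $(\nu,u)$, and put $r=\gamma_u(\nu x)\,\nu^{-1}u$. Let $\mu\in\Gamma_1$. If $\mu<\nu$ and $(\mu/\nu)*u=0$, then $\mu x=0$ and $|\mu r|<\epsilon$, as required. If $\mu<\nu$ and $(\mu/\nu)*u\ne0$, then by \eqref{coherent} the pair $(\mu,(\mu/\nu)u)$ is a witness giving the same $r$. We may therefore assume $\nu\le\mu$, and then $\mu x\ne0$. Let $\mu x\in M_v$ and $v'=(\nu/\mu)*v$. Since $\nu x\ne0$, we have $v'\ne0$, $\nu x\in M_{v'}$ and $\gamma_v(\mu x)=\gamma_{v'}(\nu x)$. The case $v'<u$ is excluded by \eqref{levels}. If $v'=u$, then $\mu r=\gamma_v(\mu x)v$. If $v'>u$, then $\gamma_v(\mu x)=0$ by \eqref{levels}, and $|\mu r|=(\mu/\nu)u<v$. So (G2) holds.

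Suppose now that $x$ has no witness. If all leaves $\mu\xi_i$ have the value $0$, put $r=0$. Otherwise let $\lambda$ be the least scalar occurring in a leaf $\lambda\xi_i$ with $\lambda x\ne0$, and put $r=\lambda^{-1}\epsilon$. Consider a leaf $\mu\xi_i$. If $\mu x=0$, then $\mu<\lambda$ and $|\mu r|<\epsilon$. If $\mu x\ne0$, then $\mu\ge\lambda$ and
\begin{equation}\label{positive}
\mu r\ge\epsilon .
\end{equation}
In this case, if $\mu x\in M_v$, then $\gamma_v(\mu x)=0$. Since $\lambda x\neq0$, we have $(\lambda/\mu)*v\ne0$. Hence $\epsilon<(\lambda/\mu)v$, that is, $\mu r<v$. So (G2) holds again.

\step{Step 5: conclusion.} Write $r=(r_i)$. By Steps 3 and 4, the two values of each subterm of $s$ or $t$ form a pair of $G$. In particular $|t(r)|<\epsilon$. We show that $|s(r)|\ge\epsilon$.

If $e\notin N_u$ for some level $u$, then $\gamma_u(e)\ne0$ and $|s(r)|=u>\epsilon$. Otherwise $e$ belongs to the face $B=\bigcap_uN_u$, where $B=A$ if there is no level. We prove by induction that a subterm with value in $B\setminus\{0\}$ has value at least $\epsilon$ at $r$.

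Consider a leaf with $\mu x_i\in B\setminus\{0\}$. If $x_i$ had a witness, by Step 4 it would have a witness $(\nu,u)$ with $\nu\le\mu$. Then $\nu x_i\in B\subset N_u$, which is absurd. So \eqref{positive} applies. Next consider a sum with value in $B\setminus\{0\}$. Both summands have values in $B$, and these are not both $0$. At $r$, a summand of nonzero value is at least $\epsilon$ by induction, and a summand of value $0$ lies strictly between $-\epsilon$ and $\epsilon$. So the sum is at least $\epsilon$.

Thus $s\preceq t$ fails in $\mathbb L(E)$. By Lemma \ref{transfer} it fails in $\Real$, a contradiction. \eop

\section{Representation of Regular Cones}

\subsection{A Hahn-Banach Type Property}

A subset of a $\B$-cone, or a family of subsets, is called {\bf invariant} if it is stable under $\Gamma$. For every ideal $J$ one has $\lambda J\subset\mu J$ when $\lambda\le\mu$.

\begin{prop}\label{HB}
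Let $K$ be a regular $\B$-cone, $I$ an ideal and $a\notin I$. There is a linear map $f$ from $K$ to a line such that $|f(b)|<|f(a)|$ for all $b\in I$.
\end{prop}
\pf We construct $|f|$ from its sublevel sets, which will form a chain of faces.

\step{Step 1: a quotient.} Take $P\supset I$ satisfying \eqref{max}, and let $Z=\bigcap_{\lambda}\lambda P$. This is an invariant ideal, so $K/Z$ is a $\B$-cone. It is regular: by Lemma \ref{quot}.a, the premises of a rule in $K/Z$ lift to $K$ once $z$ is replaced by $z_0\ls z$ for a suitable $z_0\in Z$. The ideal $P$ is a union of classes modulo $Z$, and its image satisfies \eqref{max}. We may therefore assume $Z=\{0\}$.

If $x\bp y\ne0$, then $\mu(x\bp y)\notin P$ for some $\mu$. So (R1) and \eqref{max} give, for all $u$,
\begin{equation}\label{key}
(x\bp y)\bp u\in P\iff(x\ls y)\bp u\in P\qquad\text{whenever }x\bp y\neq0 .
\end{equation}
With $u=0$ this shows that $P$ is a face.

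Let $w\in L$ and $x\in M_w$ with $w\bp x\ne0$. Since $(w\ls x)\bp(-w)=0$, applying \eqref{key} to $\lambda w,\lambda x,-\lambda w$ for all $\lambda$ gives $(w\bp x)\bp(-w)\in Z$. Hence $w\bp x=w$. The same holds with $-w$ in place of $w$. By \eqref{N},
\begin{equation}\label{tri}
M_w=N_w\cup\{w,-w\}\qquad(w\in L).
\end{equation}
In particular (T) holds, and $M_w$ and $N_w$ are faces.

These two faces are comparable with every face $J$. Indeed, if $w\in J$, then $M_w\subset J$. Suppose $w\notin J$, so that $-w\notin J$, and let $x\in J$. The element $(w\ls x)\bp(-w)$ is congruent to $0$ modulo $J$, so it belongs to $J$. Since $J$ is a face omitting $-w$, this element is $0$. Hence $w\ls x=w$. Thus $J\subset M_w$, and $J\subset N_w$ by \eqref{tri}.

\step{Step 2: a chain of faces.} By Zorn's lemma, let $\mathcal C$ be maximal among the invariant chains of faces containing all the $\lambda P$. By maximality, $\mathcal C$ contains $\{0\}$, $K$ and all $M_w$ and $N_w$, and it is closed under unions and intersections of nonempty subfamilies. Let $\ell(x)$ be the least member of $\mathcal C$ containing $x$. Then $\ell(\lambda x)=\lambda\ell(x)$ and
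\begin{equation}\label{ell}
\ell(x\bp y)=\max\{\ell(x),\ell(y)\}\qquad\text{if }x\bp y\ne0 .
\end{equation}
For $w\in L$, \eqref{tri} shows that $\ell(w)=M_w$, and that $\ell(x)=\ell(w)$ only for $x=\pm w$.

\step{Step 3: $E=\{\ell(x):x\ne0\}$ is a scale.} Suppose that $\lambda\ell(c)=\ell(c)$ for some $c\ne0$ and $\lambda<1$. Every scalar lies between two integer powers of $\lambda$, so $F_1=\ell(c)$ is invariant. Let $F_0$ be the union of the members of $\mathcal C$ omitting $c$. It is the immediate predecessor of $F_1$, so it is invariant too. No $w\in L$ lies in $F_1\setminus F_0$, since otherwise $M_w=F_1$ and $w\preceq\lambda w$, contrary to (R2). As $F_0$ is a face, it follows that
\begin{equation}\label{pointed}
u,v\in F_1,\quad u\bp v\in F_0\quad\Longrightarrow\quad u\in F_0 .
\end{equation}
Let $H\subset F_1$ be the ideal generated by $F_0$ and $\lambda c$, and put
\[
J=\{x:\ x\preceq u\text{ for some }u,v\in F_1\text{ with }u\bp v\in H\}.
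\]
This set is downward closed and $H\subset J\subset F_1$. We claim that
\begin{equation}\label{glue}
\left.\begin{array}{l}u,v,x,y\in F_1,\quad h\in H\\ u\bp v\in H,\quad x\bp y\preceq u\ls h\end{array}\right\}\quad\Longrightarrow\quad u\ls x\in J .
\end{equation}
To see this, put $U=u\ls h$. Then $U\bp v$ is congruent to $u\bp v$ modulo $H$, so it belongs to $H$. Also $U\ls(x\bp y)=U$. By (A6), $(U\ls x)\bp(v\ls y)\in H$. Since $u\ls x\preceq U\ls x$, the claim follows.

If $u\bp v$ and $x\bp y$ both lie in $H$, then \eqref{glue} applies with $h=x\bp y$. This shows that $J$ is closed under $\ls$. If $0\neq x\bp y\in J$, then $x,y\in F_1$, and \eqref{glue} with $h=0$ gives $x,y\in J$. So $J$ is a face.

Suppose that $c\in J$, say $c\preceq u$ and $d=u\bp v\preceq z\ls\lambda c$ with $u,v\in F_1$ and $z\in F_0$. Then $d\preceq z\ls(\lambda u\ls\lambda v)$. Apply (R1) to the element $d$ and the sum $\lambda u\bp\lambda v$, with $\mu=\lambda^{-1}$ and with $0$ as the added element. It gives $d\preceq z\ls\lambda d$. So $d\preceq z$ by (R2), and $u\in F_0$ by \eqref{pointed}. This contradicts $c\notin F_0$.

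Thus $c\notin J$, while $\lambda c\in J\setminus F_0$. All the faces $\mu J$ therefore lie strictly between $F_0$ and $F_1$. Adding them to $\mathcal C$ contradicts its maximality.

\step{Step 4: signs.} For $w\in L$, the elements $w$ and $-w$ lie in different orbits of $\Gamma$, because $\ell(w)=\ell(-w)$ and $E$ is a scale. So there is a map $\sigma:K\setminus\{0\}\to\{-1,1\}$, constant on orbits, with $\sigma(-w)=-\sigma(w)$ on $L$ and $\sigma=1$ outside $L$. Define $f:K\to\mathbb L(E)$ by $f(0)=0$ and $f(x)=\sigma(x)\ell(x)$.

The map $f$ commutes with scalars. The equality $f(x\bp y)=f(x)\bp f(y)$ is clear if $x$, $y$ or $x\bp y$ is $0$. Otherwise assume $\ell(y)\le\ell(x)$. If $x\in L$, then by \eqref{tri} either $y=x$ or $y\in N_x$, and both sides equal $f(x)$. If $x\notin L$, then all elements with the same $\ell$ as $x$ have sign $1$, and both sides equal $f(x)$ by \eqref{ell}. So $f$ is linear. Finally $\ell(b)\subset P\subsetneq\ell(a)$ for all $b\in I$. \eop

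\subsection{The Representation Theorem}

\begin{thm}\label{embed}
A $\B$-cone is regular if and only if it is isomorphic to a subcone of $\F^S$ for some set $S$ and some ordered field $\F\supset\Real$. If $\Gamma=\{1\}$, every finite regular $\B$-cone embeds in some $\Real^n$, and every countable one embeds in $\Real^{\mathbb N}$.
\end{thm}
\pf Sufficiency is Proposition \ref{sound}. Let $K$ be regular and $x\ne y$. One of the three relations of Lemma \ref{order}.b fails; write it as $a\not\preceq b$. Proposition \ref{HB}, applied to the ideal generated by $b$, gives a linear map $f$ to a line with $|f(b)|<|f(a)|$. Then $f(x)\ne f(y)$. So $K$ embeds in a product of lines, with one factor for each pair $x\neq y$.

The operation $\bp$ is definable in ordered fields. By Lemma \ref{transfer}, any finitely many equations and inequations between elements of these lines can be realized in $\Real$. By the compactness theorem of first-order logic, all the lines embed in one ordered field $\F\supset\Real$.

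If $\Gamma=\{1\}$ and $K$ is finite or countable, then so are the scales constructed above, and they embed in $\Real_{++}$ as ordered sets. The number of factors is finite or countable accordingly. \eop

By Theorem \ref{embed} and Lemma \ref{transfer}, every implication from finitely many equations to an equation which is valid in $\Real$ is valid in all regular $\B$-cones. The axioms and the two rules are thus complete for such implications as well.

When opposites exist, the rules are superfluous. An idempotent symmetric space over $\Real$ \cite[Definition 2.1.6]{b24} is a magma satisfying (A1), with an action of the monoid $(\Real,\cdot)$ which distributes over $\bp$ in both arguments, and in which $(-1)x$ is an opposite of $x$.

\begin{cor}\label{spaces}
A $\B$-cone in which every element has an opposite is regular. An idempotent symmetric space over $\Real$ is isomorphic to a subspace of some $\F^S$, with $\F\supset\Real$ an ordered field, if and only if it satisfies {\rm(A2)--(A8)}.
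\end{cor}
\pf Each implication in (R1) and (R2) has the form ``$a\preceq y_1$ and $a\preceq y_2$ imply $a\preceq y_3$'' for certain terms $y_j$. Take new variables $y_1',y_2'$ and put
\[
d_j=(y_j\bp y_j')\ls\big((y_j\ls a)\bp y_j'\big),\qquad j=1,2.
\]
In $\Real$, $|a|>|y_j|$ implies $|d_j|\ge|a|$, as one sees by distinguishing whether $y'_j=-a$ or not. So $a\preceq y_3\ls d_1\ls d_2$ is an identity of $\Real$. By Theorem \ref{complete} it holds in the given cone. There, if $a\preceq y_j$ and we take $y_j'=-y_j$, then $d_j=0$. This proves the first assertion.

Now let $\Gamma=\Real_{++}$ and consider a symmetric space satisfying (A2)--(A8). For $0<\lambda<1$, distributivity gives $x\bp\lambda x=x$ and $(-x)\bp\lambda x=-x$. Modulo the ideal generated by $x\bp y$, the element $y$ is congruent to $-x$, and so $y\bp\lambda x$ is congruent to $y$. Hence (S) holds, and Theorem \ref{embed} applies. The embedding preserves opposites, so it commutes with all real scalars. The converse is Proposition \ref{sound}. \eop

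The conditions (A2)--(A8) do not follow from the definition in \cite{b24}. For instance, $\mathbb C$ with the bisector operation of \cite[Remark 2.1.5]{b24} is a symmetric space over $\Real$ in which (A3) fails at $x=1$, $y=i$.

\section{Abstract Convex Structure and Optimality}

\subsection{An Intrinsic Characterization of $\B^\sharp$-Convex Sets}

In this subsection $\Gamma=\Real_{++}$. A subset of $\F^S$ is $\B^\sharp$-convex if it is closed under the operations $x\bp_ty=x\bp ty$ for real $t\in\,]0,1]$. The value $t=0$ adds nothing.

Let $C$ be any set with binary operations $\bp_t$, $t\in\,]0,1]$, such that $\bp_1$ is commutative. Put $\widehat C=\{0\}\cup(\Real_{++}\times C)$. Let the scalars fix $0$ and act on the first factor, and let $\bp$ be the commutative operation with neutral element $0$ defined by
\[
(\lambda,x)\bp(\mu,y)=(\lambda,\,x\bp_{\mu/\lambda}y)\qquad\text{for }\mu\le\lambda .
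\]
The scalars act by automorphisms. In one of the axioms (A1)--(A8), (S), substitute $0$ or a pair $(\lambda_j,x_j)$ for each variable. The first components of the two sides agree, because the axiom holds in $\Real_+$. The equality of the second components is an identity between the operations $\bp_t$ in at most four variables. Its shape depends only on which variables are $0$ and on the ordering of the weights of the leaves. We thus obtain finitely many schemes, which we call the {\bf convex axioms}. They hold in $C$ exactly when $\widehat C$ is a $\B$-cone.

\begin{thm}\label{convex}
Let $C$ be a nonempty set with operations $\bp_t$ as above.

\noindent$(a)$ $C$ satisfies the convex axioms if and only if it satisfies all the identities of $(\Real,(\bp_t)_t)$, that is, if and only if it is a homomorphic image of a $\B^\sharp$-convex subset of a power of $\Real$.

\noindent$(b)$ $C$ is isomorphic to a $\B^\sharp$-convex subset of some $\F^S$, with $\F\supset\Real$ an ordered field, if and only if $\widehat C$ is a regular $\B$-cone.
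\end{thm}
\pf If $C\subset\F^S$ is $\B^\sharp$-convex, then $(\lambda,x)\mapsto(\lambda,\lambda x)$ embeds $\widehat C$ in $\F\times\F^S$. So $\widehat C$ is a regular $\B$-cone. In particular the convex axioms are identities of $\Real$.

In general, $x\mapsto(1,x)$ identifies $C$ with a subset of $\widehat C$ on which $x\bp_ty=x\bp ty$. If $\widehat C$ is a $\B$-cone, then $C$ satisfies all the identities of $\Real$ by Theorem \ref{complete}. The last equivalence in $(a)$ is Birkhoff's theorem. If $\widehat C$ is regular, the embedding of Theorem \ref{embed} restricts to the one required in $(b)$. \eop

\subsection{Optimality of the Results}

Let $\Gamma$ be arbitrary again. Adjoin to $\Real^2$ a new element $e$, and extend the operations commutatively by
\[
\lambda e=e\bp e=e\bp0=e,\qquad e\bp x=x\quad\text{for }x\in\Real^2\setminus\{0\}.
\]
Call the resulting structure $Q$. Since $\bp$ is nondecreasing and commutes with real scalars, each closed half-plane $H=\{x:\alpha x_1\ge\beta x_2\}$ is a subcone of $\Real^2$.

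\begin{prop}\label{four}
For each such half-plane, $H\cup\{e\}$ is a $\B$-cone. The structure $Q$ satisfies all the identities of $\Real$ in at most three variables, but not {\rm(A8)}. Hence no system of identities in three variables can replace the axioms in Theorem \ref{complete} or in Theorem \ref{convex}.a.
\end{prop}
\pf Choose $i$ such that the coordinate $x_i$ vanishes on the boundary of $H$ only at $0$. Let $\F$ be an ordered field properly containing $\Real$. Consider the pairs $(x,r)\in H\times\F$ such that $r=x_i$ if $x_i\ne0$, and $r$ is zero or a positive infinitesimal if $x_i=0$. They form a subcone of $\F^3$. Send $(0,r)$ to $e$ when $r>0$, and every other pair $(x,r)$ to $x$. This map is linear. The only case needing attention is a sum $(x,r)\bp(-x,r')$ with $x\ne0$. There $x$ is on the boundary of $H$, so $x_i\ne0$ and $r\bp r'=0$. Thus $H\cup\{e\}$ is a linear image of a subcone of $\F^3$, and it satisfies all the identities of $\Real$.

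Any three elements of $Q$ lie in $\Real^2$ or in some $H\cup\{e\}$. On the other hand, for $x=(1,0)$, $y=(0,1)$ and $z=(-1,-1)$, the three brackets of (A8) vanish although $e\neq0$. Since (A8) involves only $\bp=\bp_1$, the same example applies to convex sets. \eop

\begin{expl}\label{nonreg}
{\rm The identities do not imply regularity. Take $H=\{x:x_1\le x_2\}$, $x=(1,1)$, $y=(-1,0)$ and $u=(-1,-1)$. In the $\B$-cone $H\cup\{e\}$, the element $e$ lies below $x\bp y=(0,1)$ and below $(x\bp y)\bp u=(-1,0)$, whereas $(x\ls y)\bp u=0$. So (R1) fails.}
\end{expl}

\begin{expl}
{\rm In Theorem \ref{embed} one cannot always take $\F=\Real$. Let $\Gamma=\Real_{++}$, let $\F$ contain a positive infinitesimal $\delta$, and let $f:\F\to\Real$ be linear. Suppose that $f(x)\ne0$, and put $y=(1+\delta)x$. From $y\bp x=y\bp(-x)=y$ we get $|f(y)|>|f(x)|$. From $y\preceq\lambda x$ for all real $\lambda>1$ we get $|f(y)|\le|f(x)|$. Hence $f=0$.}
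\end{expl}

Finally, it matters that the scalars are parameters and not variables. Aceto, \'Esik and Ing\'olfsd\'ottir \cite{aei} proved that the Max-Plus semiring, or equivalently $(\Real_+,\max,\cdot,0,1)$, has no finite basis of identities. This obstruction survives the introduction of signs.

\begin{prop}
The algebra $(\Real,\bp,\cdot,0,1)$, with the product as a binary operation, has no finite basis of identities.
\end{prop}
\pf Suppose that $\Sigma$ is a finite basis, and let $\Sigma'$ be $\Sigma$ together with the associativity of $\bp$. Then $\Sigma'$ holds in $\Real_+$. Let $s=t$ be an identity of $\Real_+$, and let $s',t'$ be obtained by replacing $\bp$ with $\ls$. For real arguments, $|s'(x)|=s(|x|)=t(|x|)=|t'(x)|$. So $s'\preceq t'$ and $t'\preceq s'$ follow from $\Sigma$. Under $\Sigma'$ the operations $\ls$ and $\bp$ coincide, and we obtain $t=t\bp s=s\bp t=s$. Thus $\Sigma'$ is a finite basis for $\Real_+$, contrary to \cite{aei}. \eop

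\end{document}
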